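# Stability of Langevin dynamics under fractional noise: the Hurst threshold 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Langevin dynamics on $\mathbb R^d$ driven by fractional Brownian motion of Hurst index $H$, with smooth potentials converging uniformly to a smooth semiconvex limit. If $H\le 2/5$, the solutions converge to the solution for the limiting potential, with no assumption on the gradients. This fails for every $H>2/5$ other than the Brownian value $1/2$.

## 1. Introduction

The Langevin equation $\dot X=-\nabla V(X)+\dot B$ is a standard device for exploring an energy landscape $V$. Often the landscape carries an error of small height and steep slope, as in $V^\varepsilon(x)=x^2+\varepsilon^\alpha\sin(x/\varepsilon)$ with $0<\alpha<1$. Without noise, such ripples stop the motion. Bobrin [4, Theorem 2.1] shows that a standard Brownian motion $B$ removes this obstruction. Suppose that $V$ is smooth, that $\int|x|^2e^{-2V}dx<\infty$, that $V^\varepsilon\to V$ uniformly, and that the initial laws converge together with their entropies relative to the Gibbs measures. Then $X^\varepsilon_t\to X_t$ in law.

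The cause could be the roughness of the noise, or it could be the reversibility of the dynamics, on which the variational proof in [4] rests. To separate the two, we let $B$ be a fractional Brownian motion and determine all Hurst indices $H$ for which the theorem survives.

The closest earlier results concern general drifts in the Besov space $B^\alpha_{\infty,\infty}$. Uniform convergence of potentials corresponds to $\alpha=-1$. The pathwise theory of Catellier and Gubinelli [7], developed in [8, 13], requires $\alpha>1-1/(2H)$, which here means $H<1/4$. Weak existence [2, 13] and the weak uniqueness and stability theorem of Butkovsky and Mytnik [5] require $\alpha>1/2-1/(2H)$, which here means $H<1/3$. To our knowledge this is the best range previously available; see [17] for recent extensions to $H>1/2$ and to time-dependent drifts. For Brownian noise one can go beyond the corresponding condition by enhancing the drift [6, 10] or by using Dirichlet forms [14], but both methods rely on the Markov generator.

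Scaling suggests stability for all $H<1/2$. We show instead that the range of stability is
$$(0,\tfrac25]\cup\{\tfrac12\}.$$
Thus Brownian motion is an isolated case. Under slightly rougher noise, a vanishing perturbation of the potential can produce any prescribed constant drift.

## 2. Main result

Fix $d\ge1$ and $T>0$. The coordinates of $B$ are independent fractional Brownian motions, with $B_0=0$ and increments of variance $|t-s|^{2H}$. Consider
$$X_t=X_0-\int_0^t\nabla V(X_r)\,dr+B_t,\qquad 0\le t\le T.\tag{2.1}$$
Initial data are always independent of $B$. For smooth $V$ this is an ordinary differential equation for $X-B$, and it does not explode if $V$ is semiconvex. We write $X^\varepsilon$ for the solution with potential $V^\varepsilon$, initial datum $X_0^\varepsilon$ and the same noise. The notation $X^\varepsilon\to X$ means that $\sup_{t\le T}|X^\varepsilon_t-X_t|\to0$ in probability, the supremum being infinite in case of explosion.

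**Theorem 2.1.** *Let $V$ be smooth and semiconvex.*

*(i) Let $0<H\le2/5$. If the $V^\varepsilon$ are smooth, $V^\varepsilon\to V$ locally uniformly, and $X_0^\varepsilon\to X_0$ in probability, then $X^\varepsilon\to X$.*

*(ii) Let $2/5<H<1/2$, $v\in\mathbb R^d$ and $X_0^\varepsilon=X_0$. There are smooth $V^\varepsilon$, converging uniformly to $V$, such that $X^\varepsilon$ converges to the solution of (2.1) with potential $V(x)-v\cdot x$.*

*(iii) Let $1/2<H<1$ and $X_0^\varepsilon=X_0$. There are smooth $V^\varepsilon$, converging uniformly to $V$, such that $X^\varepsilon$ converges to the constant path $X_0$.*

For $V=|x|^2/2$, $v\ne0$ and a nondegenerate Gaussian $X_0$ of nonzero mean, the limits in (ii) and (iii) have a different mean from $X_t$ at every $t>0$. So the theorem of [4], read for smooth semiconvex $V$, remains true for an index $H\neq1/2$ if and only if $H\le2/5$.

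Part (i) follows from a quantitative result, which also covers limiting potentials that are not differentiable. Let $C_b^\infty$ be the space of smooth functions that are bounded together with all their derivatives.

**Theorem 2.2.** *Let $0<H\le2/5$ and $x\in\mathbb R^d$. For $U\in C_b^\infty$, let $X^U$ solve (2.1) with potential $U$ and $X_0=x$. If $\|U\|_\infty\le K$, then*
$$\mathbb E\Big|\int_s^t\nabla U(X^U_r)\,dr\Big|^2\le C(H,d,T,K)\,\|U\|_\infty^2\,|t-s|^{2-2H},\qquad 0\le s\le t\le T.\tag{2.2}$$
*If $U^\varepsilon\in C_b^\infty$ converges uniformly to a function $U$, then the laws of $X^{U^\varepsilon}$ converge weakly on $C([0,T];\mathbb R^d)$, and the limit depends only on $U$ and $x$.*

This assigns a canonical law to (2.1) for every bounded uniformly continuous potential. We do not study other notions of solution for that equation.

The proof expands expectations in powers of $U$ and moves all derivatives onto Gaussian densities, in the manner of Davie [9] and of [3]. Two times at distance $\tau$ can then produce a singularity $\tau^{-3H}$, which explains the value $1/3$. For a gradient drift this singularity is odd under the exchange of the two positions, and it cancels. Three nearby times produce $\tau^{-5H}$ against the measure $\tau\,d\tau$. This term does not cancel, and it gives the threshold $2/5$. The main task is to perform all the cancellations at once, with constants that allow the series to be summed.

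## 3. Gaussian integrals for fractional Brownian motion

In this section $H<1/2$. We fix $h\in C_c^\infty((0,T);\mathbb R^d)$, possibly zero. Constants $C,c>0$ may depend on $H,d,T,h$, but never on $n$, on the times or on $U$.

**3.1. The variance.** Put
$$\nu(ds,dt)=\tfrac{H(1-2H)}2|s-t|^{2H-2}ds\,dt,\qquad Q(f)=\iint_{\mathbb R^2}|f(s)-f(t)|^2d\nu,$$
and let $Q(\cdot,\cdot)$ be the associated bilinear form. A direct computation gives $Q(1_I)=|I|^{2H}$ for an interval $I$. By polarization and approximation, $Q(f)=\operatorname{Var}\int f\cdot dB$ whenever $f$ is a step function plus a smooth function, both compactly supported.

Given $0=t_0<t_1<\dots<t_n\le T$, set $t_{n+1}=t_n+T$ and
$$I_j=(t_{j-1},t_j],\qquad\tau_j=|I_j|,\qquad\mu_j=\min(\tau_j,\tau_{j+1}).$$
For $k=(k_1,\dots,k_n)\in(\mathbb R^d)^n$, set
$$q_j=k_j+\dots+k_n,\qquad q_{n+1}=0,\qquad f_k=\sum_{j\le n}q_j1_{I_j}.$$
Then $\sum_j k_j\cdot B_{t_j}=\int f_k\cdot dB$.

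**Lemma 3.1.** *We have*
$$\sum_{j\le n}\mu_j^{2H}|k_j|^2\le CQ(f_k),\qquad\sum_{j\le n}\tau_j^{2H}|q_j|^2\le Cn^{1-2H}Q(f_k).$$

*Proof.* If two disjoint intervals have lengths at least $L$ and distance at most $L$, then
$$\nu(I\times I')\ge cL^{2H}.\tag{3.1}$$
Restricting the integral defining $Q$ to the rectangles $I_j\times I_{j+1}$ gives the first bound. By Hölder's inequality, the second sum is at most $n^{1-2H}\|f_k\|_{L^{1/H}}^2$. Now apply the fractional Sobolev inequality $\|f\|^2_{L^{1/H}}\le CQ(f)$ [11, Theorem 6.5]; compare [15]. □

**3.2. Complex Gaussian symbols.** Let $p_\Sigma$ be the centered Gaussian density on $\mathbb R^N$ with covariance form $\Sigma$. Its explicit formula shows that
$$\Sigma\le\Sigma'\le A\Sigma\quad\Longrightarrow\quad p_\Sigma\le A^{N/2}p_{\Sigma'}.\tag{3.2}$$

**Lemma 3.2.** *Let $Q_0$ be a positive definite quadratic form on $\mathbb R^N$, and let $A\ge1$. Let $E$ be a complex quadratic form, and let $\Lambda,l_1,\dots,l_r$ be complex linear forms, with $r\le2N$. Assume that, on $\mathbb R^N$,*
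$$|E|\le Q_0/8,\qquad|\Lambda|^2\le ANQ_0,\qquad\sum_j|l_j|^2\le AQ_0,$$
*and let $|\eta_j|\le A$. Then*
$$F(k):=\prod_j(l_j(k)+\eta_j)\,e^{-\frac12Q_0(k)-\frac12E(k)-\Lambda(k)}=\int\mathcal K(y)e^{ik\cdot y}dy,$$
*where $|\mathcal K|\le C_A^N\,p_{3Q_0/2}$.*

*Proof.* Change variables so that $Q_0(k)=|k|^2$. For $\zeta\in\mathbb C^N$ we have
$$|E(\zeta)|\le|\zeta|^2/4,\qquad|\Lambda(\zeta)|\le8AN+|\zeta|^2/16,\qquad\sum_j|l_j(\zeta)|^2\le2A|\zeta|^2.$$
Also $|l_j+\eta_j|\le C_Ae^{|l_j|^2/(32A)}$. Hence
$$|F(k+i\xi)|\le C_A^Ne^{-|k|^2/4+3|\xi|^2/4}.$$
In the Fourier inversion formula, shift the contour to $\xi=-2y/3$. This gives $|\mathcal K(y)|\le C_A^Ne^{-|y|^2/3}$. □

**3.3. Cancellation on short gaps.** Let $U(y)=\sum_k\hat U(k)e^{ik\cdot y}$ be a complex trigonometric polynomial, that is, a finite sum with frequencies in $\mathbb R^d$. Put $M=\|U\|_\infty$. For a function $G$ on $(\mathbb R^d)^n$, define
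$$\langle G,U\rangle=\sum_{k_1,\dots,k_n}G(k)\prod_j\hat U(k_j).$$
This number does not change when the arguments of $G$ are permuted.

Let $D\subset\{2,\dots,n\}$. We consider symbols
$$G(k)=\prod_{j=1}^nk_j^{(a_j)}\prod_{j\in D}\big(q_j^{(b_j)}+\eta_j\big)\,e^{-Q(f_k+h)/2},\qquad|\eta_j|\le\|h\|_\infty,\tag{3.3}$$
where superscripts in parentheses denote coordinates. For $j\in D$, let $L_j=\min(\tau_{j-1},\tau_{j+1})$ and $\rho_j=\tau_j/L_j$. Call $j\in D$ a *minimum* if $\rho_j<1$. Set
$$w=\prod_{j=1}^n\mu_j^{-H}\prod_{j\in D}\tau_j^{-H}\min(1,\rho_j)^H.$$
Finally, let $P_s=e^{s\Delta/2}$ and
$$\beta_\sigma=\ell\,|\nabla P_{\ell^2}U|,\qquad\ell=\delta\sigma^H,$$
where $\delta=\delta(H)\in(0,1)$ is a small constant chosen in the next proof.

**Proposition 3.3.** *Let $J\subset\{1,\dots,n\}$ contain no $j$ for which $j+1$ is a minimum. Then*
$$|\langle G,U\rangle|\le C^nn^{(1/2-H)n}\,w\,M^{n-|J|}\,\mathbb E\prod_{j\in J}\beta_{\mu_j}(2B_{t_j}).$$

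*Proof. Step 1: symmetrization.* Let $S=\{i\in D:\rho_i\le\delta\}$. No two elements of $S$ are consecutive. For $i\in S$, put
$$r_i=\tfrac12(k_i-k_{i-1}),\qquad\kappa_i=\tfrac12(k_i+k_{i-1})=\tfrac12(q_{i-1}-q_{i+1}),\qquad\bar q_i=\tfrac12(q_{i-1}+q_{i+1}).$$
Then $q_i=\bar q_i+r_i$. Write
$$f_k=\bar f+\sum_{i\in S}r_i1_{I_i},\qquad Q_0(k)=Q(\bar f)+\sum_{i\in S}\tau_i^{2H}|r_i|^2.$$

For $z\in\{-1,1\}^S$, exchange $k_{i-1}$ and $k_i$ whenever $z_i=-1$. This replaces $r_i$ by $z_ir_i$. It fixes $\bar f$, $\kappa_i$, $\bar q_i$ and every $q_j$ with $j\notin S$. Writing $a=a_{i-1}$, $a'=a_i$ and $b=b_i$, the factors of $G$ change as follows:
$$\begin{aligned}
k_{i-1}^{(a)}k_i^{(a')}&\ \longmapsto\ -k_i^{(a)}k_i^{(a')}+(1+z_i)\kappa_i^{(a)}k_i^{(a')}+(1-z_i)\kappa_i^{(a')}k_i^{(a)},\\
q_i^{(b)}+\eta_i&\ \longmapsto\ z_i\big(r_i^{(b)}+z_i\bar q_i^{(b)}+z_i\eta_i\big),\\
Q(f_k+h)&\ \longmapsto\ Q_0+E_z+2\Lambda_z+Q(h).
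\end{aligned}\tag{3.4}$$
Here, with $Q(1_I,\cdot)$ acting coordinatewise,
$$E_z=2\sum_{i\in S}z_ir_i\cdot Q(1_{I_i},\bar f)-2\sum_{i,j\in S,\ i\ne j}z_iz_j\,r_i\cdot r_j\,\nu(I_i\times I_j),$$
$$\Lambda_z=Q(\bar f,h)+\sum_{i\in S}z_ir_i\cdot Q(1_{I_i},h).$$

Let $F_z$ be the symbol given by these formulas, with the leading factor $z_i$ in the second line of (3.4) omitted. It is entire in $z\in\mathbb C^S$, and
$$\langle G,U\rangle=2^{-|S|}\sum_{z\in\{-1,1\}^S}\Big(\prod_{i\in S}z_i\Big)\langle F_z,U\rangle.$$
For an entire function $\varphi$ and $R\ge2$,
$$\frac{|\varphi(1)-\varphi(-1)|}2=\frac1{2\pi}\Big|\oint_{|z|=R}\frac{\varphi(z)}{z^2-1}dz\Big|\le\frac2R\sup_{|z|=R}|\varphi|.$$
Take $\delta^{-H}\ge2$ and apply this in each variable, with $R_i=\rho_i^{-H}$. We obtain
$$|\langle G,U\rangle|\le2^n\prod_{i\in S}\rho_i^H\ \sup_{|z_i|\le R_i}|\langle F_z,U\rangle|.\tag{3.5}$$
From now on $|z_i|\le R_i$.

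*Step 2: the form $E_z$ is small.* We have
$$Q(1_{I_i},\bar f)=2\iint_{I_i\times I_i^c}(\bar q_i-\bar f(t))\,d\nu.$$
The two half-lines forming $I_i^c$ carry equal mass in this integral. We may therefore replace $\bar q_i$ by $q_{i+1}$ on the right half-line and by $q_{i-1}$ on the left one. The integrand then vanishes for $t\in I_{i\pm1}$.

For the right half-line, note that $\nu(I_i\times(t_{i+1},\infty))\le C\tau_i\tau_{i+1}^{2H-1}$. Since the kernel decreases with distance,
$$\iint_{I_i\times(t_{i+1},\infty)}|q_{i+1}-\bar f(t)|^2d\nu\le\frac{\tau_i}{\tau_{i+1}}\iint_{I_{i+1}\times\mathbb R}|\bar f(s)-\bar f(t)|^2d\nu.$$
The left half-line is symmetric. Cauchy–Schwarz and summation over $i$ give
$$\sum_{i\in S}\tau_i^{-2H}\rho_i^{2H-2}\,|Q(1_{I_i},\bar f)|^2\le CQ(\bar f).$$
By Cauchy–Schwarz again, the first sum in $E_z$ is at most $C\delta^{1-2H}Q_0$ in modulus.

For the second sum, use
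$$2R_iR_j|r_i||r_j|\le R_j^2|r_i|^2+R_i^2|r_j|^2.$$
Let $j'$ be the neighbor of $j$ lying between $i$ and $j$. Monotonicity of the kernel gives $\nu(I_i\times I_j)\le\rho_j\,\nu(I_i\times I_{j'})$. Hence
$$\sum_{j\in S\setminus\{i\}}R_j^2\,\nu(I_i\times I_j)\le\delta^{1-2H}\nu(I_i\times I_i^c)\le\delta^{1-2H}\tau_i^{2H}.$$
Altogether,
$$|E_z|\le C\delta^{1-2H}Q_0,\tag{3.6}$$
with $C$ depending only on $H$. Taking every $z_i=1$ and $\delta$ small, we also get $Q_0/2\le Q(f_k)\le2Q_0$.

*Step 3: the linear factors.* We have $R_i\tau_i^H=L_i^H$. Lemma 3.1, and (3.1) on the rectangles $I_{i-1}\times I_{i+1}$, give
$$\sum_j\mu_j^{2H}|k_j|^2+\sum_{i\in S}\tau_i^{2H}R_i^2|\kappa_i|^2\le CQ_0.\tag{3.7}$$
Lemma 3.1 applied to $\bar f$ gives
$$n^{2H-1}\Big(\sum_{j\notin S}\tau_j^{2H}|q_j|^2+\sum_{i\in S}\tau_i^{2H}|r_i+z_i\bar q_i|^2\Big)\le CQ_0.\tag{3.8}$$
The constants $\tau_j^H|\eta_j|$ and $\tau_i^H|z_i\eta_i|$ are bounded. Since $h$ is bounded and Lipschitz, $|Q(1_{I_i},h)|\le C\tau_i$. As $R_i\tau_i\le T^H\tau_i^{1-H}\le C\tau_i^H$, it follows that $|\Lambda_z|^2\le CnQ_0$.

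*Step 4: conclusion.* Expand the first line of (3.4), so that $F_z$ becomes a sum of $3^{|S|}$ products. Each product has two families of factors.

- There is one linear factor for each $j\le n$, and it is a coordinate of $k_j$ unless $j+1\in S$. Multiply it by $\mu_j^H$, noting that $\mu_{i-1}=\mu_i=\tau_i$ for $i\in S$.
- There is one affine factor for each $j\in D$. Multiply it by $n^{H-1/2}\tau_j^H$.

For each $j\in J$, extract the multiplier $\ell_jk_j^{(a)}e^{-\ell_j^2|k_j|^2/2}$, where $\ell_j=\delta\mu_j^H$ and $a$ is the coordinate that occurs. It turns the $j$-th copy of $U$ into a function bounded in modulus by $\beta_{\mu_j}$.

Up to a constant bounded by $C^n$, the remaining symbol has the form in Lemma 3.2, with $N=dn$ and $E=E_z-\sum_{j\in J}\ell_j^2|k_j|^2$. By (3.6)–(3.8), the hypotheses hold once $\delta$ is small enough. By (3.2), the resulting kernel is at most $C^n$ times the density of $(2B_{t_j})_{j\le n}$.

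Integrate this kernel against the $n$ functions, undo the normalizations, and use (3.5). For $j\in D\setminus S$ we have $\min(1,\rho_j)\ge\delta$, so the remaining factors of $w$ cost at most $C^n$. □

## 4. Langevin dynamics and its expansion in the potential

We keep $H<1/2$. For $1\le m<n$, define
$$G_t(k)=\prod_{j=1}^nk_j\cdot(q_{j+1}+h(t_j))\ e^{-Q(f_k+h)/2},$$
$$G_{t,m}(k)=-(k_m\cdot k_n)\prod_{j\ne m,n}(k_j\cdot q_{j+1})\ e^{-Q(f_k)/2}.$$
Each is a sum of at most $d^n$ bounded multiples of symbols (3.3). For $G_t$ we have $D=\{2,\dots,n\}$. For $G_{t,m}$ we have $h=0$ and $D=\{2,\dots,n\}\setminus\{m+1\}$.

Put $\Phi_0=e^{-Q(h)/2}$ and, for $0<u<v\le T$,
$$\Phi_n(U)=\int\langle G_t,U\rangle\,dt,\qquad\Psi_n(U;u,v)=\sum_{m=1}^{n-1}\int_{t_m=u,\ t_n=v}\langle G_{t,m},U\rangle\prod_{j\ne m,n}dt_j.$$
All integrals run over increasing times in $[0,T]$.

**Lemma 4.1.** *Let $U$ be a real trigonometric polynomial, and let $X=X^U$ start at $0$. Then*
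$$\mathbb E\,e^{i\int h\cdot dX}=\sum_{n\ge0}\Phi_n(U),\qquad\mathbb E\,\nabla U(X_u)\cdot\nabla U(X_v)=\sum_{n\ge2}\Psi_n(U;u,v),$$
*provided that the power series $\sum g^n\Phi_n$, respectively $\sum g^n\Psi_n$, has infinite radius of convergence.*

*Proof.* Drive the equation by the potential $gU$, with $g$ real. Put $\phi=X-B$ and
$$\Theta_t(q)=\exp\Big(iq\cdot\phi_t+i\int_0^th\cdot d\phi\Big).$$
The chain rule gives
$$\Theta_t(q)=\Theta_s(q)+g\sum_k\hat U(k)\int_s^tk\cdot(q+h(r))\,e^{ik\cdot B_r}\,\Theta_r(q+k)\,dr.\tag{4.1}$$
Iterate this identity starting from $\Theta_T(0)$, with $s=0$. Since $|\Theta|=1$ and the frequencies grow at most linearly, the $n$-th remainder is bounded by $(C_U|g|)^n$. Multiplying by $e^{i\int h\cdot dB}$ and taking expectations gives $\sum g^n\Phi_n$ for small $g$.

For the second formula, take $h=0$. Expand $\nabla U(X_v)$ back to time $u$, multiply by $\nabla U(X_u)$, and continue back to time $0$. This gives $\sum g^{n-2}\Psi_n$ for small $g$.

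The functions $\nabla U$ and $D^2U$ are bounded on complex strips. By Gronwall's lemma, $\phi$ extends holomorphically in $g$ to a neighborhood of $[0,1]$, and both the neighborhood and the bounds are independent of the path $B$. Both expectations are therefore holomorphic there, and the identity theorem gives the formulas at $g=1$. □

The next lemma adds a smooth background potential.

**Lemma 4.2.** *Let $U^\varepsilon\in C_b^\infty$, and let $Y^{\varepsilon,x}$ solve (2.1) with potential $U^\varepsilon$, starting at $x$. Suppose that, for some $v\in\mathbb R^d$,*
$$\sup_x\ \mathbb E\sup_{t\le T}|Y_t^{\varepsilon,x}-x-B_t-vt|\to0.$$
*If $V$ is smooth and semiconvex and $X_0^\varepsilon\to X_0$ in probability, then the solutions with potentials $V+U^\varepsilon$ converge to the solution with potential $V(x)-v\cdot x$.*

*Proof.* First let $V$ be compactly supported, and condition on $X_0^\varepsilon$. We use the fractional Girsanov theorem of [16]. If $H<1/2$ and $b$ is an adapted process with $|b|\le K$, then $B+\int_0^\cdot b\,dr$ is a fractional Brownian motion on $[0,T]$ under an equivalent probability $\tilde{\mathbb P}$. The corresponding drift of the underlying Wiener process is bounded by a constant, so that $\mathbb P(A)\le C(K,H,d,T)\,\tilde{\mathbb P}(A)^{1/2}$ for every event $A$.

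Take $b=-\nabla V(X^\varepsilon)$. Under $\tilde{\mathbb P}$, the process $X^\varepsilon$ solves the equation with potential $U^\varepsilon$. Hence
$$\sup_{t\le T}\Big|\int_0^t\nabla U^\varepsilon(X_r^\varepsilon)\,dr+vt\Big|\to0$$
in $\mathbb P$-probability, and Gronwall's lemma gives the claim.

For general $V$, choose $R$ so that the limiting solution stays in the ball of radius $R$ with probability close to one. Cut off $V$ outside the ball of radius $R+1$. The original and modified solutions agree until they leave that ball, so the claim follows from the first case. □

## 5. Convergence for $H\le2/5$

It remains to integrate Proposition 3.3 in time. At $H=2/5$ the weight $w$ has a logarithmic divergence. The factors $\beta_\sigma$ compensate for it through a form of the classical Carleson estimate [12].

**Lemma 5.1.** *For $a,\lambda>0$,*
$$\Big\|P_{a\lambda^{2H}}\int_0^\lambda\beta_\sigma^2\,\frac{d\sigma}\sigma\Big\|_\infty\le C_aM^2.$$

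*Proof.* Differentiating $P_{r-s}|P_sU|^2$ in $s$ gives
$$\int_0^rP_{r-s}|\nabla P_sU|^2ds=P_r|U|^2-|P_rU|^2\le M^2.$$
Take $r=(a+1)\lambda^{2H}$. By (3.2), for $s\le\lambda^{2H}$ we have $P_{a\lambda^{2H}}\le C_aP_{r-s}$ on nonnegative functions. Now substitute $s=\delta^2\sigma^{2H}$. □

**Lemma 5.2.** *Let $H\le2/5$, and let $U$ be a complex trigonometric polynomial. Then*
$$|\Phi_n(U)|\le(CM)^nn^{-(1/2-H)n}$$
*for $n\ge1$, and, for $n\geq 2$ and almost every $u<v$,*
$$|\Psi_n(U;u,v)|\le(CM)^nn^{-(1/2-H)n}\big(u^{-2H}+(v-u)^{-2H}\big).$$

*Proof.* We treat both integrals together, with $m$ fixed in the second. We may assume that the gaps $\tau_j$ are distinct. Split the domain into at most $4^n$ regions according to the order of $\tau_i$ and $\tau_j$ for $|i-j|\le2$, and fix one region.

*Step 1: exponents.* A *cluster* is a pair $\{j,j+1\}\subset D$ such that
$$\max(\tau_j,\tau_{j+1})<\min(\tau_{j-1},\tau_{j+2}).$$
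Distinct clusters are neither overlapping nor adjacent. Call the other indices in $\{1,\dots,n\}$ *free*. Write $\sigma_c<\sigma_c'$ for the two gaps of a cluster $c$.

For each free minimum $i$, replace the factor $\rho_i^H$ of $w$ by the larger number $\rho_i^{2H/3}$. This gives
$$w\le\prod_c\sigma_c^{-2H}(\sigma_c')^{-3H}\prod_{j\ \mathrm{free}}\tau_j^{-He_j}.\tag{5.1}$$
The exponent $e_j$ is computed as follows. An index receives $1$ if it belongs to $D$, and $1$ for each longer neighboring gap. Each free minimum then passes $2/3$ to the shorter of its two neighbors, which is also free.

We claim that $0\le e_j\le7/3$. If $j\notin D$, then $e_j\le2$. For $j\in D$ there are three cases.

- If both neighbors are longer, then $e_j=3-2/3$.
- If both neighbors are shorter, then $e_j\le1+4/3$.
- If exactly one neighbor is longer, then $e_j=2$. Indeed, a transfer from the shorter neighbor would make the two indices a cluster.

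*Step 2: moving to one time in each cluster.* A cluster $\{j,j+1\}$ involves the three times $t_{j-1},t_j,t_{j+1}$. Omit the left endpoint of its shorter gap, and put the other two indices into $J$. The resulting set $J$ is admissible in Proposition 3.3. Each cluster contributes one factor $\beta_{\sigma_c}$ and one factor $\beta_{\sigma'_c}$. Bound their product by the sum of their squares, and expand the product over clusters. Each resulting term involves a single time $\tilde t_c$ from each cluster.

Let $\hat t_c$ be the last time of the cluster $c$. The length of a cluster is less than twice its distance to any other cluster, and less than twice its distance to $0$. Consider the piecewise linear map that fixes $0$, sends each $\hat t_c$ to $\tilde t_c$, and has slope one on the two unbounded pieces. Its slopes lie in $[1/5,5]$.

A change of variables in $Q$ now shows that the covariance forms of $(B_{\tilde t_c})_c$ and $(B_{\hat t_c})_c$ are comparable, with constants depending only on $H$. By (3.2), for some $A=A(H)$,
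$$\mathbb E\prod_{j\in J}\beta_{\mu_j}(2B_{t_j})\le C^n\,\mathbb E\prod_c\big(\beta_{\sigma_c}^2+\beta_{\sigma_c'}^2\big)(AB_{\hat t_c}).\tag{5.2}$$

*Step 3: integrating the clusters.* Delete the first two times of each cluster. Neither $t_n$ nor, in the case of $\Psi_n$, $t_m$ is deleted, because $n+1$ and $m+1$ are not in $D$. The gaps $\hat\tau_j$ between the retained times are indexed by the free $j$, and $\tau_j\le\hat\tau_j\le3\tau_j$. Put $\hat\tau_{n+1}=T$.

Use the retained times and the $\sigma_c,\sigma_c'$ as variables; the Jacobian is one. If $\lambda_c$ is the smaller of the two retained gaps adjacent to $\hat t_c$, then $\sigma_c'<\lambda_c$. Since $2-5H\ge0$,
$$\begin{aligned}
\iint_{\sigma<\sigma'<\lambda}\sigma^{-2H}(\sigma')^{-3H}(\beta_\sigma^2+\beta_{\sigma'}^2)\,d\sigma\,d\sigma'
&\le\lambda^{2-5H}\iint_{\sigma<\sigma'<\lambda}\Big(\frac\sigma{\sigma'}\Big)^{1-2H}(\beta_\sigma^2+\beta_{\sigma'}^2)\frac{d\sigma\,d\sigma'}{\sigma\sigma'}\\
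&\le C\lambda^{2-5H}\int_0^\lambda\beta_\sigma^2\,\frac{d\sigma}\sigma.
\end{aligned}$$

Apply the first bound of Lemma 3.1 to the retained times. It shows that, for some $a=a(H)>0$, the vector $(AB_{\hat t_c})_c$ has the law of $(Z_c+\sqrt a\,\lambda_c^H\xi_c)_c$, where the $\xi_c$ are standard Gaussian vectors, independent of each other and of $(Z_c)$. Condition on $(Z_c)$ and use Lemma 5.1. Each cluster contributes at most $CM^2\lambda_c^{2-5H}$.

Bound $\lambda_c$ by the retained gap ending at $\hat t_c$. By Proposition 3.3, (5.1) and (5.2), the contribution of our region is at most
$$(CM)^nn^{(1/2-H)n}\int\prod_{j\ \mathrm{free}}\hat\tau_j^{\,\alpha_j-1}.\tag{5.3}$$
Here $\alpha_j=1-He_j$, increased by $2-5H$ if $j$ immediately precedes a cluster. In particular $1/15\le\alpha_j\le3$, and counting degrees gives
$$\sum_j\alpha_j=n-H(n+|D|).$$

*Step 4: integrating the retained times.* For $\Phi_n$ we have $\sum\alpha_j=n(1-2H)+H$. By Dirichlet's formula, the integral in (5.3) is at most
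$$\frac{T^{\sum\alpha_j}\prod\Gamma(\alpha_j)}{\Gamma(1+\sum\alpha_j)}\le C^nn^{-(1-2H)n}.$$

For $\Psi_n$, the total exponent of the gaps $\tau_1,\dots,\tau_m$ in (5.1) is $-H(2m-2+\theta)$, with $\theta\in\{0,1/3,1\}$. Indeed, only $\mu_m$ and a possible transfer from $m$ to $m+1$ connect the two groups of gaps. Therefore
$$\alpha':=\sum_{j\le m}\alpha_j=(m-1)(1-2H)+1-\theta H,\qquad\alpha'':=\sum_{j>m}\alpha_j=(n-m)(1-2H)+\theta H.$$
Dirichlet's formula on each of the two simplices, followed by Stirling's formula, bounds the integral by
$$C^n\frac{u^{\alpha'-1}(v-u)^{\alpha''-1}}{\Gamma(\alpha')\Gamma(\alpha'')}\le C^nn^{-(1-2H)n}\,u^{-\theta H}(v-u)^{-(2-\theta)H}.$$
The product of the last two factors is at most $u^{-2H}+(v-u)^{-2H}$. Summing over the regions and over $m$ completes the proof. □

*Proof of Theorem 2.2.* By translation, assume $x=0$. For real trigonometric polynomials with $\|U\|_\infty\le K$, Lemmas 4.1 and 5.2 give
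$$|\mathbb E\,\nabla U(X_u)\cdot\nabla U(X_v)|\le C_K\|U\|_\infty^2\big(u^{-2H}+(v-u)^{-2H}\big)$$
almost everywhere. Integrating over $s<u<v<t$ gives (2.2).

The series $\sum\Phi_n$ is entire on every complex line of trigonometric polynomials, and it is bounded on balls of the supremum norm. Cauchy's estimate therefore gives, for real trigonometric polynomials $U,U'$ bounded by $K$,
$$\big|\mathbb E\,e^{i\int h\cdot dX^U}-\mathbb E\,e^{i\int h\cdot dX^{U'}}\big|\le C_{K,h}\|U-U'\|_\infty.\tag{5.4}$$

To pass to $C_b^\infty$, multiply by a wide cutoff, periodize, and take a Fejér mean of high order. This linear procedure does not increase the supremum norm. It keeps the first two derivatives bounded, and the gradients converge locally uniformly. The solutions converge pathwise, so (2.2) and (5.4) extend to $C_b^\infty$.

Now let $U^\varepsilon$ converge uniformly. Since $2-2H>1$, (2.2) and Kolmogorov's criterion show that the laws are tight. By (5.4), the characteristic functionals converge, and their limits do not depend on the approximating sequence. They determine the law of a continuous process with given starting point. □

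*Proof of Theorem 2.1(i).* By the localization in the proof of Lemma 4.2, we may multiply $V^\varepsilon-V$ by a fixed smooth cutoff. Call the result $U^\varepsilon$, so that $\|U^\varepsilon\|_\infty\to0$. By (2.2) and Kolmogorov's chaining estimate,
$$\sup_x\ \mathbb E\sup_{t\le T}|Y_t^{\varepsilon,x}-x-B_t|^2\le C\|U^\varepsilon\|_\infty^2.$$
Apply Lemma 4.2 with $v=0$. □

## 6. Failure of convergence above $2/5$

**6.1. An additional drift for $2/5<H<1/2$.** Directed transport by fractional noise in a periodic potential was observed numerically in [1]. We need a quantitative version of this effect at small amplitude.

We work first in dimension one. For an integer $m\ge3$, let
$$\mathcal A=\{\pm1,\pm m,\pm(m+1)\},\qquad b(y)=\sum_{k\in\mathcal A}e^{iky},$$
and define
$$\omega=\sum_{\substack{k_1,k_2,k_3\in\mathcal A\\k_1+k_2+k_3=0}}k_1k_3\int_0^\infty\!\!\int_0^\infty e^{-\frac12\operatorname{Var}(k_2B_s+k_3B_{s+t})}\,ds\,dt.$$
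The integrals converge by Lemma 3.1.

**Lemma 6.1.** *If $m$ is large enough, depending on $H<1/2$, then $\omega<0$.*

*Proof.* The triples in the sum are the permutations of $\pm(1,m,-m-1)$. The variance equals
$$-k_1k_2s^{2H}-k_2k_3t^{2H}-k_1k_3(s+t)^{2H}.$$
So the summand is invariant under a global change of sign and under reversal of the triple. The triples with $k_2=\pm1$ contribute negatively, and we discard them.

For $k_1=1$, the variance is $s^{2H}+m(m+1)t^{2H}-k_3R$, where
$$0\le R=(s+t)^{2H}-s^{2H}\le\min(t^{2H},\,ts^{2H-1}).$$
Hence
$$\omega\le4\iint e^{-\frac12(s^{2H}+m(m+1)t^{2H})}\big[me^{mR/2}-(m+1)e^{-(m+1)R/2}\big]\,ds\,dt.$$
The bracket is at most $-1+(m+1)^2\,ts^{2H-1}e^{mt^{2H}/2}$. Integrating gives
$$\omega\le-cm^{-1/H}+Cm^{2-2/H},$$
with $c,C$ independent of $m$. Since $H<1/2$, the first term dominates. □

Fix such an $m$. For $0<|g|\le1$, let
$$Y_t=y+g\int_0^tb(Y_r)\,dr+B_t,\qquad t\ge0.$$
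We use the Mandelbrot–Van Ness representation
$$B_t=c_H\int_{-\infty}^t\big[(t-r)^{H-1/2}-(-r)_+^{H-1/2}\big]dW_r,$$
and write $\mathbb E_u$ and $\operatorname{Var}_u$ for conditioning on $W$ up to time $u$.

**Lemma 6.2.** *Uniformly in $y$, $g$ and $0\le u<t$,*
$$\mathbb E\big|\mathbb E_ub(Y_t)-g^2\omega\big|\le C\big(|g|^3+e^{-c(t-u)^{2H}}+|g|(1+t-u)^{H-1}\big).$$

*Proof.* For $n\le4$ and $t_0<\dots<t_n$, we have the local nondeterminism bound
$$\operatorname{Var}_{t_0}\sum_jq_j(B_{t_j}-B_{t_{j-1}})\ge c\sum_jq_j^2\tau_j^{2H}.\tag{6.1}$$
Indeed, the conditional covariance matrix of the normalized increments has trace at most $n$. Its determinant is bounded below, because $\operatorname{Var}_{t_{j-1}}B_{t_j}=c\tau_j^{2H}$. The representation also gives
$$\|\mathbb E_u(B_{s'}-B_s)\|_{L^2}\le C(s'-s)(s-u)^{H-1},\qquad u<s<s'.\tag{6.2}$$

Let $\phi=Y-B$. Three iterations of the chain rule, as in (4.1), give $b(Y_t)=T_1+T_2+T_3+\mathcal R$, where
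$$T_n=g^{n-1}\sum_{k\in\mathcal A^n}\int_{u<t_1<\dots<t_n=t}\prod_{j=2}^n(iq_j)\ e^{iq_1(\phi_u+B_{t_1})+iZ}\,dt_1\cdots dt_{n-1},$$
$$Z=\sum_{j=2}^nq_j(B_{t_j}-B_{t_{j-1}}).$$
The remainder $\mathcal R$ is given by the same formula with $n=4$ and with $\phi_{t_1}$ in place of $\phi_u$. Only terms with $|q_j|\ge1$ for all $j\ge2$ contribute.

Conditioning at time $t_1$ and using (6.1) gives $|\mathbb E_u\mathcal R|\le C|g|^3$. By (6.1) with $t_0=u$, the terms of $T_n$ with $q_1\ne0$ contribute at most $Ce^{-c(t-u)^{2H}}$.

If $q_1=0$, then $n\ge2$ and $\mathbb E_ue^{iZ}=e^{i\mathbb E_uZ}e^{-\operatorname{Var}_u(Z)/2}$. By (6.1) and (6.2),
$$\mathbb E\big|\mathbb E_ue^{iZ}-\mathbb Ee^{iZ}\big|\le Ce^{-c(t-t_1)^{2H}}\min\big(1,(t-t_1)(t_1-u)^{H-1}\big).$$
Split the integral at $t_1=(u+t)/2$. We see that replacing $\mathbb E_ue^{iZ}$ by $\mathbb Ee^{iZ}$ costs at most $C|g|(1+t-u)^{H-1}$. Extending the integrals in $\tau_2,\dots,\tau_n$ to $(0,\infty)$ costs at most $Ce^{-c(t-u)^{2H}}$.

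After these replacements, the terms with $n=2$ cancel under $k\mapsto-k$. For $n=3$ we have $(iq_2)(iq_3)=k_1k_3$, and the terms add up to $g^2\omega$. □

*Proof of Theorem 2.1(ii).* The case $v=0$ is trivial. Otherwise write $v=|v|e$, let $F$ be a periodic primitive of $b$, and define $g=g_\varepsilon$ and $U^\varepsilon$ by
$$g^3\omega=|v|\,\varepsilon^{1/H-1},\qquad U^\varepsilon(x)=-g\,\varepsilon^{2-1/H}F(x\cdot e/\varepsilon).$$
Then
$$\|U^\varepsilon\|_\infty\le C\varepsilon^{(5H-2)/(3H)}\to0.$$

The drift $-\nabla U^\varepsilon$ is parallel to $e$. By self-similarity, the $e$-coordinate of the solution has the form $\varepsilon Y_{t\varepsilon^{-1/H}}$. Put $T_\varepsilon=T\varepsilon^{-1/H}$. Then $\varepsilon|g|^3T_\varepsilon$ is constant, and $T_\varepsilon=c|g|^{-3/(1-H)}\ge c|g|^{-5}$. By Lemma 4.2, it suffices to prove, uniformly in $y$, that
$$\mathbb E\sup_{t\le T_\varepsilon}\Big|\int_0^t(b(Y_r)-g^2\omega)\,dr\Big|=o(g^2T_\varepsilon).\tag{6.3}$$

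Let $L=|g|^{-5/2}$, so that $L=o(g^2T_\varepsilon)$, and put $\xi_j=\int_{jL}^{(j+1)L}b(Y_r)\,dr$. Lemma 6.2 gives
$$\mathbb E|\mathbb E_{jL}\xi_j-g^2\omega L|\le C(|g|^3L+1+|g|L^H)=o(g^2L).$$
Summed over the blocks, these errors are $o(g^2T_\varepsilon)$.

The same lemma gives
$$\mathbb E\xi_j^2\le2\|b\|_\infty\iint_{jL<u<t<(j+1)L}\mathbb E|\mathbb E_ub(Y_t)|\,du\,dt\le Cg^2L^2.$$
By Doob's inequality, the martingale $\sum_j(\xi_j-\mathbb E_{jL}\xi_j)$ contributes at most $C|g|\sqrt{LT_\varepsilon}=o(g^2T_\varepsilon)$. An incomplete block contributes at most $CL$. This proves (6.3). □

**6.2. Trapping for $H>1/2$.**

*Proof of Theorem 2.1(iii).* Choose $\gamma\in(1/2,H)$ and $0<\alpha<2-1/\gamma$, and set
$$V^\varepsilon(x)=V(x)+\varepsilon^\alpha\sum_{a=1}^d\cos(x_a/\varepsilon).$$
Fix $X_0$ and a $\gamma$-Hölder path $B$; almost every path is of this kind.

In each coordinate, on either side of $X_0$ and within distance $4\pi\varepsilon$, there is an interval of length $\varepsilon$ on which the ripple pushes towards $X_0$ with force at least $\varepsilon^{\alpha-1}/2$. For small $\varepsilon$, the total restoring force there is at least $\varepsilon^{\alpha-1}/4$, as long as $|X^\varepsilon-X_0|\le1$.

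An outward crossing of such an interval in time $\tau$ therefore requires an increment of $B$ of size at least
$$\varepsilon+\tfrac14\varepsilon^{\alpha-1}\tau\ \ge\ 4^{-\gamma}\,\varepsilon^{1-\gamma(2-\alpha)}\,\tau^\gamma.$$
The exponent of $\varepsilon$ is negative, so this is impossible for small $\varepsilon$. Hence, almost surely, $\sup_{t\le T}|X^\varepsilon_t-X_0|\le4\pi\sqrt d\,\varepsilon$ for all small $\varepsilon$. □
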